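\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\vt}{{\boldsymbol\theta}}
\newcommand{\vl}{{\boldsymbol\lambda}}
\newcommand{\vn}{{\boldsymbol n}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Var}{{\mathbb V}}
\newcommand{\X}{{\mathcal X}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\vspace{-4ex}\bf\Large\hrule height5pt \vskip 4mm
Testing Independence of Exchangeable Data\\ without the Central Limit Theorem
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much probability theory does it take to justify a test of whether shuffled data are iid?
Hutter (2022) proposed six such tests, all built from second-order counts, and bounded their
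significance level by way of the Berry--Esseen theorem, its multivariate version, and the delta method.
We prove his theorem without any normal approximation.
One elementary inequality shows that a bet on the second-order counts of iid data rarely wins much.
On the other hand, whenever one of the tests rejects, some bet from a short fixed list has won a lot.
The resulting bounds hold for every sample size and every iid distribution, with absolute constants.
\end{abstract}

\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction}\label{sec:intro}

Let $X_1,...,X_n$ be exchangeable random variables with values in an unstructured set,
and let $M_j$ be the number of values that occur exactly $j$ times.
Hutter \cite{Hut22} noticed that for iid data $M_j$ varies smoothly with $j$,
and turned this into six tests of the iid hypothesis.
Each rejects when a statistic exceeds a bound on its mean by
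$z_\alpha:=\Phi^{-1}(1-\alpha)$ estimated standard deviations.
His main result \cite[Theorem~11]{Hut22} says that the significance level is at most $c_n\alpha$,
where $c_n\approx\sqrt{2\pi n}$, up to an accuracy $\varepsilon$ that depends on the test.

The original proof replaces the item counts by independent Poisson variables, at the price of the factor $c_n$,
and then argues that each statistic is nearly Gaussian.
This takes the Berry--Esseen theorem, a multivariate version of it together with the delta method for the non-linear test,
third moments for the two unbounded tests, and control of the fluctuations of the variance estimates.

All four can be dropped. Our proof rests on the single inequality
\begin{equation}\label{eq:key}
  \E\Big[\prod_{j\ge1}(1+u_j)^{M_j}\Big] ~\le~ 35\,\exp\Big(\sum_{j\ge1}u_j\mu_j\Big)
  \qquad\text{for all } u_j\in[-\tfrac12;2],
\end{equation}
which holds for every iid sample, with $\mu_j$ the mean of $M_j$ in the Poisson model.
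Without the 35, the right side is the generating function of independent Poisson($\mu_j$) variables.
From \eqref{eq:key} and Markov's inequality we obtain, for all six tests with their original thresholds and accuracies,
\[
  P[\text{reject}] ~\le~ c_n\alpha+K\varepsilon
\]
with an absolute constant $K$ (Theorem~\ref{thm:main}).
This is slightly more than the original argument gives, since there the error $\varepsilon$ is also multiplied by $c_n$.
Beyond calculus and the inequalities of Markov, Jensen and Cauchy--Schwarz,
we use only Stirling's formula and the usual bounds on the Gaussian tail.

\paragraph{Contents.}
Section~\ref{sec:form} fixes the setting.
Section~\ref{sec:tests} derives \eqref{eq:key}, applies it to the tests, and ends with the theorem.
Section~\ref{sec:disc} says what remains open.
Two short lemmas are proved in Appendix~\ref{sec:lemmas}.

\paragraph{Related work.}
We know of no proof of the theorem other than the original.
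The tests and the bounds on their means and variances are Hutter's, as is the device \eqref{eq:mean} for finding them.
We rederive these bounds, so no result of \cite{Hut22} is assumed.
Ben-Hamou, Boucheron and Ohannessian \cite{BBO17} prove Bernstein inequalities for $M_k$ at fixed $n$ by negative association,
but with a variance factor larger than the one these tests use.

Our tools have well-known ancestors.
Tilting independent variables that are conditioned on their sum is treated in \cite[Section~8]{AT94}.
Walzer \cite{Wal24} cancels the factor $\sqrt n$ against a point probability of a sum of truncated Poissons,
in a problem with equally likely bins.
Extracting a well-spread component from each summand by a coin toss is a classical way of
controlling point probabilities \cite{Kol58,DM95}.
The language of bets comes from the theory of e-values \cite{RW24}.
Obtaining empirical variances from $\ln(1+y)\ge y-cy^2$ \cite{CMS07,PLS09}
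and taking a union bound over a geometric grid \cite{Gar13} are both standard.
What we add is the distribution-free inequality \eqref{eq:key} and the reduction of all six tests to it.

\section{Problem Formalization and Preliminaries}\label{sec:form}

\paragraph{Counts.}
Under $P_\vt$, the variables $X_1,...,X_n$ are iid and take the value $x\in\X$ with probability $\theta_x>0$.
The first- and second-order counts are $N_x:=\#\{t:X_t=x\}$ and $M_j:=\#\{x:N_x=j\}$.
Sums and products over $j$ range over $j\ge1$.
As in \cite{Hut22}, $\X$ is finite or countable.
Bounds that do not depend on $\vt$ extend to any space with measurable singletons:
replacing the non-atomic part by $\ell$ equally likely new symbols changes the law of $(M_j)$
by at most $n^2/\ell$ in total variation, and we can let $\ell\to\infty$.

\paragraph{Poisson distribution.}
Write $P_\lambda(j):=\lambda^je^{-\lambda}/j!$ and $c_j:=j!\,e^j/j^j$, with $c_0=1$,
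so that $\max_\lambda P_\lambda(j)=1/c_j$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
  \sqrt{2\pi j}~\le~c_j~\le~e\sqrt j \qquad\text{and}\qquad c_j=\sqrt{2\pi j}\,(1+O(1/j)) \qquad\text{for } j\ge1.
\end{equation}
Under $P_\vl$, the $N_x$ are independent Poisson variables with means $\lambda_x:=n\theta_x$ and total $N:=\sum_xN_x$.
Comparing the two mass functions gives
\begin{equation}\label{eq:cn}
  P_\vt(\vn)~=~c_n\,P_\vl(\vn)\qquad\text{for all count vectors $\vn$ with }\textstyle\sum_xn_x=n.
\end{equation}
Put $\mu_j:=\E_\vl[M_j]=\sum_xP_{\lambda_x}(j)>0$, and note that $\sum_jj\mu_j=n$.
Variances $\Var$ refer to $P_\vl$, as they do in Hutter's theorem.
All constants in $O()$ are absolute.

\paragraph{Statistical tests.}
Each test consists of a statistic $T$, a mean bound $\tau^{ub}>0$, and a variance term $V$, which is usually random.
Its reject region is\footnote{This is the region of \cite[Lemma~17]{Hut22}.
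The printed statement of Theorem~11 there has a misplaced $\sqrt n$, which only raises the threshold,
so our bounds cover that version too.}
\[
  R_z~:=~\{\,T\ge\tau^{ub}+z\sqrt V\,\}\qquad\text{with } z=z_\alpha.
\]
We take $\alpha<\frac12$, since otherwise $c_n\alpha>1$.
Four of the tests have an index $k$. We take $k\ge2$,
since for $k=1$ the test $M_1$ never rejects and the other three are undefined.

\section{I.I.D.\ Tests}\label{sec:tests}

We first prove \eqref{eq:key}, and then bound $P_\vt[R_z]$ for each test.

\paragraph{The general idea behind the proof.}
A \emph{bet} is a sequence $\vu=(u_1,u_2,...)$ in $[-\frac12;2]$. Its \emph{gain} is
\[
  G(\vu)~:=~\sum_jG_j(u_j),\qquad\text{where}\quad G_j(y)~:=~M_j\ln(1+y)-\mu_jy.
\]
A positive $u_j$ bets on $M_j$ exceeding $\mu_j$, and a negative one on the opposite.

\begin{proposition}[\bf No fixed bet gains much]\label{prop:bet}
Every bet satisfies \eqref{eq:key}, that is, $\E_\vt[e^{G(\vu)}]\le35$.
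Hence $P_\vt[G(\vu)\ge t]\le35e^{-t}$ for all $t$.
\end{proposition}

\begin{proof}
Put $u_0:=0$ and $H_x:=\E_\vl[1+u_{N_x}]\in[\frac12;3]$.
The series $\sum_x(H_x-1)=\sum_ju_j\mu_j$ converges absolutely, and $\prod_xH_x\le\exp(\sum_ju_j\mu_j)$.
Under $\tilde P$, let the $N_x$ be independent with mass functions $q_x(i):=(1+u_i)P_{\lambda_x}(i)/H_x$, $i\ge0$.
By \eqref{eq:cn},
\[
  \E_\vt\Big[\prod_j(1+u_j)^{M_j}\Big]
  ~=~c_n\!\!\sum_{\vn:\,\sum_xn_x=n}\,\prod_x(1+u_{n_x})P_{\lambda_x}(n_x)
  ~=~c_n\tilde P[N=n]\prod_xH_x.
\]
Each $q_x$ is within a factor 6 of $P_{\lambda_x}$, so $c_n\tilde P[N=n]\le35$ by Lemma~\ref{lem:spread}.
The tail bound is Markov's inequality.
\end{proof}

On $R_z$ we will exhibit a bet that gains a little more than $z^2/3$.
As this bet may depend on the data, we round it to the grid
\[
  S~:=~\{0\}\cup\{\pm2\cdot0.99^i:i=0,1,...,\lceil100\ln(4n)\rceil\},\qquad |S|=O(\ln 2n).
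\]
If $\frac1{2n}\le|y|\le2$, then rounding $y$ towards zero gives $y'\in S$ with $y'/y\in[0.99;1]$. Therefore
\begin{equation}\label{eq:round}
  f(y')~\ge~0.99f(y)\qquad\text{for every concave $f$ with } f(0)=0\le f(y).
\end{equation}

\paragraph{Linear tests.}
Let $T=\sum_ja_jM_j=\sum_xa_{N_x}$ with $a_0:=0$, and let $g(\lambda):=\sum_ja_jP_\lambda(j)$.
From $\sum_x\lambda_x=n$ and independence we get
\begin{equation}\label{eq:mean}
  \E_\vl[T]=\sum_xg(\lambda_x)\le n\sup_{\lambda>0}\frac{g(\lambda)}\lambda=:\tau^{ub},
  \qquad
  \Var[T]\le\sum_x\E_\vl[a_{N_x}^2]=\sum_ja_j^2\mu_j.
\end{equation}
Four of the tests estimate the last sum by $V=\sum_ja_j^2M_j$. One argument covers them all.

\begin{proposition}[\bf Linear tests with empirical variance]\label{prop:lin}
Let $a_j\in\{-1,0,...,j\}$, $\tau^{ub}>0$ and $V=\sum_ja_j^2M_j$.
Then $P_\vt[R_z]\le35|S|\,e^{-0.336z^2}$ for $z\ge1$.
\end{proposition}

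\begin{proof}
Let $A:=\sum_{j:a_j=-1}M_j$. As the $a_j$ are integers, $T\le V-2A$. Also $V\le\sum_xN_x^2\le n^2$.
On $R_z$ we have $T>z\sqrt V$, and hence $A\le V/2$ and $z\le\sqrt V\le n$.

For $s\in[0;\frac12]$ consider the bet $u_j:=\min\{sa_j,1\}$.
It has $\sum_j\mu_ju_j\le s\tau^{ub}$ by \eqref{eq:mean}, so on $R_z$ Lemma~\ref{lem:quad}(a,b) gives
\[
  G(\vu)~\ge~s(T-\tau^{ub})-s^2(\tfrac12V+0.28A)~\ge~sz\sqrt V-0.64s^2V~=:~f(s).
\]
At $s=z/(2\sqrt V)\in[\frac1{2n};\frac12]$ we have $f(s)=0.34z^2$.
By \eqref{eq:round}, one of the bets with $s\in S\cap[0;\frac12]$ gains at least $0.336z^2$.
Apply Proposition~\ref{prop:bet} to each of these bets and add up.
\end{proof}

\paragraph{\boldmath Second-order count tests $M_k$.}
Here $g(\lambda)/\lambda=P_\lambda(k-1)/k$, so $\tau^{ub}=\mu_k^{ub}:=n/(kc_{k-1})$.
This test uses the constant $V=\mu_k^{ub}$, so a single bet suffices:
$u_k=s:=\min\{z/\sqrt V,1\}$ and $u_j=0$ for $j\ne k$.
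On $R_z$ we have $M_k\ge(1+s)V$, and so $G(\vu)\ge V[(1+s)\ln(1+s)-s]\ge0.38s^2V$ by Lemma~\ref{lem:quad}(c). Thus
\begin{equation}\label{eq:Mk}
  P_\vt[R_z]~\le~35\exp\big(-0.38\min\{z^2,\mu_k^{ub}\}\big).
\end{equation}

\paragraph{\boldmath Even and odd tests $E$ and $O$.}
These are $E:=\sum_{j\text{ even}}jM_j$ and $O:=\sum_{j\ge3\text{ odd}}jM_j$.
Since $jP_\lambda(j)=\lambda P_\lambda(j-1)$, the ratio $g(\lambda)/\lambda$ equals
$e^{-\lambda}\sinh\lambda$ for $E$ and $e^{-\lambda}(\cosh\lambda-1)$ for $O$.
In both cases Proposition~\ref{prop:lin} applies with $\tau^{ub}=n/2$.

\begin{example}
If every item occurs exactly twice, then $E=n$ and $V=2n$, so the data lie in $R_z$ for $z^2=n/8$.
For $n\ge8$ the even test therefore has $p$-value at most $35|S|e^{-0.042n}$, with no approximation involved.
\end{example}

\paragraph{\boldmath Slope and linear curvature tests $D_k$ and $C_k$.}
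Proposition~\ref{prop:lin} also applies to $D_k:=M_k-M_{k-1}$ and $C_k:=2M_k-M_{k-1}-M_{k+1}$.
It remains to evaluate $\tau^{ub}$. The two ratios $g(\lambda)/\lambda$ are
\[
  \frac{\lambda^{k-2}e^{-\lambda}}{k!}\,[\lambda-k]
  \qquad\text{and}\qquad
  \frac{\lambda^{k-2}e^{-\lambda}}{(k+1)!}\,\big[k+1-(k+1-\lambda)^2\big].
\]
Each is log-concave on the interval where it is positive, so a stationary point there is the global maximum.
For $C_k$, the logarithmic derivative at $\lambda=k$ is $\frac{k-2}k-1+\frac2k=0$, which gives $\tau^{ub}=n/(k(k+1)c_k)$.
For $D_k$, it vanishes at $\lambda=k(1+y)$, where $y\in(0;1/\sqrt k)$ solves $ky^2=1-y$;
that is, at $\lambda=k-\frac12+\sqrt{k+1/4}$. Hence
\begin{equation}\label{eq:Dk}
  \frac{\tau^{ub}}n~=~\frac{\sqrt{1-y}\;e^{k(\ln(1+y)-y)}}{k^{3/2}\,c_k\,(1+y)^2}
  ~=~\frac{1-\ddot\varepsilon_k}{k^2\sqrt{2\pi e}}\qquad\text{with}\quad0\le\ddot\varepsilon_k=O(1/\sqrt k),
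\end{equation}
by \eqref{eq:stirling}, because the exponent lies in $[-\frac12;-\frac12+y]$ and $e^y\le(1+y)^2$.

\paragraph{\boldmath Logarithmic curvature tests $\bar U_k$.}
In this paragraph $j$ ranges over $\{k-1,k,k+1\}$, with weights $w_k:=2$ and $w_{k\pm1}:=-1$.
The test has $T=\bar U_k:=\sum_jw_j\ln M_j$ and $V=\sum_jw_j^2/M_j$.
If one of the three counts vanishes, then $V=\infty$, the test does not reject, and we set $\bar U_k:=0$.
Since $P_\lambda(k)^2=\frac{k+1}kP_\lambda(k-1)P_\lambda(k+1)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:Uk}
  \sum_jw_j\ln\mu_j~\le~\ln\frac{k+1}k~=:~\tau^{ub}.
\end{equation}
By \eqref{eq:mean}, the linearization $\sum_jw_jM_j/\mu_j$ has variance at most $\sum_jw_j^2/\mu_j$, which is what $V$ estimates.
Our proof does not linearize. It bets on the three counts separately.

\begin{proposition}[\bf Logarithmic curvature]\label{prop:log}
For $\bar U_k$ and $z\ge1$ we have $P_\vt[R_z]\le160|S|^3e^{-0.336z^2}$.
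\end{proposition}

\begin{proof}
Suppose that $R_z$ occurs. With $\ln_+:=\max\{\ln,0\}$, put
\[
  t_k:=\min\{\ln_+(M_k/\mu_k),1\}\qquad\text{and}\qquad t_{k\pm1}:=\ln_+(\mu_{k\pm1}/M_{k\pm1}).
\]
\emph{The counts are far from their means:} $\sum_jM_jt_j^2\ge e^2z^2/8$.
If $t_k<1$, this follows from $e^2<8$, because \eqref{eq:Uk} and Cauchy--Schwarz give
\[
  z\sqrt V~\le~\sum_jw_j\ln\frac{M_j}{\mu_j}~\le~\sum_j|w_j|t_j~\le~\sqrt V\Big(\sum_jM_jt_j^2\Big)^{1/2}.
\]
If $t_k=1$, use $V\ge2/\sqrt{M_{k-1}M_{k+1}}=2e^{T/2}/M_k$ and $T>0$ to get
$z^2\le T^2/V\le\frac12M_kT^2e^{-T/2}\le8M_k/e^2$.

\emph{Some bet exploits this.}
Take $u_k:=e^{t_k}-1$ and $u_{k\pm1}:=\max\{e^{-t_{k\pm1}},\frac12\}-1$.
We claim that $G_j(u_j)\ge M_jt_j^2/e$, which is clear if $t_j=0$. Let $t:=t_j>0$.
For $j=k$ we have $\mu_k\le M_ke^{-t}$, so $G_k(u_k)/M_k\ge t-1+e^{-t}\ge t^2/e$ by Lemma~\ref{lem:quad}(d).
For $j=k\pm1$, the ratio $G_j(u_j)/M_j$ equals $e^t-1-t$ for $t\le\ln2$ and $\frac12e^t-\ln2$ for $t\ge\ln2$.
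This function vanishes at $0$ and has derivative $\min\{e^t-1,\frac12e^t\}\ge t$, so it is at least $t^2/2$.
Together with the first step, the claim gives $G(\vu)\ge ez^2/8$.

\emph{Rounding.}
If $|u_j|<\frac1{2n}$, replace it by $0$, which loses $G_j(u_j)\le(M_j-\mu_j)u_j\le\frac12$.
Round the other $u_j$ as in \eqref{eq:round}.
The result is one of at most $|S|^3$ fixed bets, and it gains at least $0.99\cdot ez^2/8-\frac32\ge0.336z^2-\frac32$.
Now apply Proposition~\ref{prop:bet}, noting that $35e^{3/2}<160$.
\end{proof}

\paragraph{Summary.}
The table collects the six tests.
Hutter's normalized statistic is $\bar T:=T/n$ in the first five rows and $\bar T:=\bar U_k$ in the last.
\begin{center}\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|l|c|c}
 Test & $T$ & $\tau^{ub}$ & $V$\\\hline
 Even & $E=\sum_{j\text{ even}}jM_j$ & $n/2$ & $\sum_{j\text{ even}}j^2M_j$\\
 Odd & $O=\sum_{j\ge3\text{ odd}}jM_j$ & $n/2$ & $\sum_{j\ge3\text{ odd}}j^2M_j$\\
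 Count & $M_k$ & $\mu_k^{ub}=n/(kc_{k-1})$ & $\mu_k^{ub}$\\
 Slope & $D_k=M_k-M_{k-1}$ & see \eqref{eq:Dk} & $M_k+M_{k-1}$\\
 Lin.\ curv. & $C_k=2M_k-M_{k-1}-M_{k+1}$ & $n/(k(k+1)c_k)$ & $4M_k+M_{k-1}+M_{k+1}$\\
 Log.\ curv. & $\bar U_k=\ln(M_k^2/(M_{k-1}M_{k+1}))$ & $\ln\frac{k+1}k$ & $M_{k-1}^{-1}+4M_k^{-1}+M_{k+1}^{-1}$
\end{tabular}
\end{center}

\begin{theorem}[\bf IID tests]\label{thm:main}
There is an absolute constant $K$ such that the following hold for each test in the table
and all $n\ge1$, $k\ge2$, $\vt$ and $\alpha\in(0;\frac12)$.
\begin{enumerate}
\item[(i)] $P_\vt[R_{z_\alpha}]\le K\ln^3(2n)\,\alpha^{0.67}$, with an additional term $35e^{-0.38\mu_k^{ub}}$ for the test $M_k$.
\item[(ii)] {\rm(\cite[Theorem~11]{Hut22})} $P_\vt[R_{z_\alpha}]\le c_n\alpha+K\varepsilon$, where
\[
  \varepsilon:=\frac{\sum_x\theta_x^3}{(\sum_x\theta_x^2)^{3/2}}~~\text{for $E$ and $O$},
  \qquad
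  \varepsilon:=\frac1{n\sqrt{\Var[\bar T]}}~~\text{for the other tests}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $z=z_\alpha$. If $z<1$, then $\alpha>0.15$ and the claim is trivial for large $K$.
If $z\ge1$, then $\alpha\ge\frac z{1+z^2}e^{-z^2/2}/\sqrt{2\pi}\ge e^{-z^2/2}/(6z)$, so $e^{-0.336z^2}=O(\alpha^{0.67})$.
Insert this into Propositions~\ref{prop:lin} and~\ref{prop:log} and into \eqref{eq:Mk}.

(ii) The additional term for $M_k$ is $O((\mu_k^{ub})^{-1/2})=O(\varepsilon)$, since $\Var[M_k]\le\mu_k^{ub}$.
For the main term, put $L:=K\ln^3(2n)$. The weighted arithmetic--geometric mean inequality and \eqref{eq:stirling} give
\[
  L\alpha^{0.67}~=~(c_n\alpha)^{0.67}\big(L^{100/33}c_n^{-67/33}\big)^{0.33}~\le~c_n\alpha+O(n^{-1.01}).
\]
It remains to compare $n^{-1.01}$ with $\varepsilon$ and then enlarge $K$.

For $M_k$, $D_k$ and $C_k$, \eqref{eq:mean} gives $\Var[T]\le4n$, so $\varepsilon\ge1/(2\sqrt n)$.
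For $\bar U_k$ we have $|\bar U_k|\le2\ln(e+N)$. Since $\ln^2$ is concave on $[e;\infty)$,
this gives $\Var[\bar U_k]\le4\ln^2(e+n)$, so $\varepsilon\ge1/(2n\ln(e+n))$.
For $E$ and $O$ we are done if $\varepsilon\ge1/n$.
Otherwise note that $T\le\sum_xN_x(N_x-1)$, and that $\sum_x\theta_x^2\le\varepsilon^2$ by Cauchy--Schwarz.
So $\E_\vt[T]\le n^2\varepsilon^2$, and
$P_\vt[R_z]\le P_\vt[T\ge n/2]\le2n\varepsilon^2\le2\varepsilon$.
\end{proof}

\paragraph{The meaning of the accuracy.}
Both parts hold for all $\alpha$, so they also bound $p$-values.
For $\bar U_k$ one may prefer to define $\varepsilon$ through the estimate $V$, or through $\sum_jw_j^2/\mu_j$.
These are at most 6 once the three counts, respectively their means, are at least 1,
and then the error $O(n^{-1.01})$ is again $O(\varepsilon)$.

Part (ii) implies $P_\vt[R_{z_\alpha}]\le c_n(\alpha+K\varepsilon)$,
which is the form that a Berry--Esseen bound combined with \eqref{eq:cn} yields.
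In particular the relative accuracy is $O(\varepsilon)$ for each fixed $\alpha$.
By (i), the five tests other than $M_k$ have level at most $c_n\alpha$ with no error term at all
when $\alpha\ge n^{-3/2}$ and $n$ exceeds an absolute constant.
A relative error that is uniform in $\alpha$, on the other hand, cannot be proved by any method:

\begin{example}
Let $\vt$ be uniform on $d$ symbols and $n=10d$.
For the test $M_{10}$, choose $z$ such that $R_z=\{M_{10}=d\}$.
Then $z^2/2=d(c_9-1)^2/(2c_9)>2.8d$, so $\alpha\le e^{-2.8d}$.
But $P_\vt[R_z]=c_nc_{10}^{-d}>c_ne^{-2.1d}$ by \eqref{eq:cn}.
So $P_\vt[R_z]/(c_n\alpha)\to\infty$ as $d\to\infty$, although $\varepsilon\to0$.
\end{example}

\section{Conclusion}\label{sec:disc}

\paragraph{Summary.}
Hutter's theorem needs only a tail bound slightly better than $e^{-z^2/3}$, provided that it holds directly for iid data.
Inequality \eqref{eq:key} supplies this.
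The empirical variances, the unbounded weights of $E$ and $O$, and the logarithms in $\bar U_k$
are all handled by deterministic inequalities on the reject region.

\paragraph{Outlook.}
Our constants were chosen to keep the proof short, and they are too large for calibrating tests on small samples.
We have not shown that the statistics are asymptotically Gaussian, which the theorem does not require.
Nor have we proved the further claim in \cite[Appendix~B]{Hut22} that $c_n$ can be replaced by 1 under suitable conditions.
Theorem~\ref{thm:main}(i) is a step in that direction:
it replaces $c_n$ by $O(\ln^3 2n)$, at the price of replacing $\alpha$ by $\alpha^{0.67}$.

\addcontentsline{toc}{section}{\refname}
\begin{small}
\begin{thebibliography}{BBO17}
\bibitem[AT94]{AT94} R.~Arratia and S.~Tavar\'e.
Independent process approximations for random combinatorial structures.
\emph{Advances in Mathematics}, 104:90--154, 1994.
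\bibitem[BBO17]{BBO17} A.~Ben-Hamou, S.~Boucheron, and M.~I.~Ohannessian.
Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications.
\emph{Bernoulli}, 23(1):249--287, 2017.
\bibitem[CMS07]{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.
\bibitem[DM95]{DM95} B.~Davis and D.~McDonald.
An elementary proof of the local central limit theorem.
\emph{Journal of Theoretical Probability}, 8:693--701, 1995.
\bibitem[Gar13]{Gar13} A.~Garivier.
Informational confidence bounds for self-normalized averages and applications.
arXiv:1309.3376, 2013.
\bibitem[Hut22]{Hut22} M.~Hutter.
Testing independence of exchangeable random variables.
arXiv:2210.12392, 2022.
\bibitem[Kol58]{Kol58} A.~N.~Kolmogorov.
Sur les propri\'et\'es des fonctions de concentrations de M.~P.~L\'evy.
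\emph{Annales de l'Institut Henri Poincar\'e}, 16:27--34, 1958.
\bibitem[PLS09]{PLS09} V.~H.~de~la~Pe\~na, T.~L.~Lai, and Q.-M.~Shao.
\emph{Self-Normalized Processes}. Springer, 2009.
\bibitem[RW24]{RW24} A.~Ramdas and R.~Wang.
Hypothesis testing with e-values.
arXiv:2410.23614, 2024.
\bibitem[Wal24]{Wal24} S.~Walzer.
The probability to hit every bin with a linear number of balls.
arXiv:2403.00736, 2024.
\end{thebibliography}
\end{small}

\appendix
\section{Technical Lemmas}\label{sec:lemmas}

The first lemma says that changing each Poisson law by a bounded factor cannot concentrate the sum.
It is what cancels $c_n$ in Proposition~\ref{prop:bet}.

\begin{lemma}[\bf Perturbed Poisson sums stay spread out]\label{lem:spread}
Let $N_x$ be independent with mass functions $q_x$ such that $\frac16P_{\lambda_x}\le q_x\le6P_{\lambda_x}$,
where $\sum_x\lambda_x=n$. Then $c_nP[\sum_xN_x=n]\le35$.
\end{lemma}

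\begin{proof}
For all $\lambda\ge0$ and $i\ge0$, by $c_0c_1=e$ and \eqref{eq:stirling},
\begin{equation}\label{eq:atom}
  \lambda P_\lambda(i)^2~=~(i+1)P_\lambda(i)P_\lambda(i+1)~\le~\frac{i+1}{c_ic_{i+1}}~\le~\frac1e.
\end{equation}
Label the symbols so that $\lambda_1$ is the largest, and put $B_1:=1$.
For each $x\ne1$, toss an independent coin $B_x\in\{0,1\}$ with $P[B_x=1]=\frac16$.
Draw $N_x$ from $P_{\lambda_x}$ if $B_x=1$, and from the distribution $(6q_x-P_{\lambda_x})/5$ otherwise.
This gives $N_x$ the law $q_x$.

Let $\Lambda:=\sum_xB_x\lambda_x$, and let $r$ be the probability of $\sum_xN_x=n$ given the coins.
Given the coins, the sum consists of three independent parts: $N_1$, a Poisson($\Lambda-\lambda_1$) variable, and the rest.
So $r$ is at most the largest atom of either of the first two.
By \eqref{eq:atom}, $\lambda_1r^2\le36/e$ and $(\Lambda-\lambda_1)r^2\le1/e$, hence $r^2\le37/(e\Lambda)$.

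Since $\lambda_x\le\lambda_1\le\Lambda$, setting $B_x$ to 1 at most doubles $\Lambda$. Therefore, for every $x$,
\[
  \E[1/\Lambda]~\le~2\,\E[1/\Lambda\mid B_x=1]~\le~12\,\E[B_x/\Lambda].
\]
Multiplying by $\lambda_x$ and summing over $x$ gives $n\E[1/\Lambda]\le12$.
Thus $(c_n\E[r])^2\le e^2n\,\E[r^2]\le37\cdot12\,e<35^2$.
\end{proof}

\begin{lemma}[\bf Quadratic bounds]\label{lem:quad}~
\begin{enumerate}\itemsep=0ex
\item[(a)] $\ln(1+\min\{y,1\})\ge y-\frac12y^2$ for $y\ge0$.
\item[(b)] $\ln(1-y)+y\ge-0.78y^2$ for $0\le y\le\frac12$.
\item[(c)] $(1+y)\ln(1+y)-y\ge0.38y^2$ for $0\le y\le1$.
\item[(d)] $y-1+e^{-y}\ge y^2/e$ for $0\le y\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Taylor's theorem for $y\le1$, and follows from $\ln2>\frac12\ge y-\frac12y^2$ for $y>1$.
In (b)--(d) the left side $f$ has $f(0)=f'(0)=0$ and $f''$ decreasing.
So $f(y)/y^2=\int_0^1(1-v)f''(vy)\,dv$ is decreasing, and it suffices to check the right endpoint.
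There it equals $2-4\ln2>-0.78$, $2\ln2-1>0.38$ and $1/e$, respectively.
\end{proof}

\end{document}
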